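# Initial State Interventions without Disentanglement: A Sharp Memory Threshold for Deconfounded Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial state interventions can expose the nuisance features that confuse an imitating policy, provided those features occupy their own coordinates of a disentangled representation. We determine what the interventions achieve without disentanglement. The nuisance may be mixed with the state in an unknown way, be driven by past states and actions, and be absent when an episode starts. We assume that its memory fades at a rate $\lambda<1$, and we attach to each nonlinear plant $f$ a *retention rate* $\Lambda(f)$. If $\lambda<\Lambda(f)$, the state can be recovered from raw images, and the expert imitated in closed loop, from polynomially many episodes without rewards or expert queries. If $\lambda>\Lambda(f)$ and the plant is linear or controllable, there is a nuisance for which no amount of data identifies the state. We also find the sharp error exponent below the threshold. Finally, an open and dense set of controllable plants on a closed manifold has $\Lambda(f)>1$. For these plants, and for the damped pendulum, every fading nuisance can be removed, however slowly it fades.

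## I. INTRODUCTION

Behavior cloning fits a policy to demonstrations, and it will use any feature that predicts the expert's action. Some of the best predictors are effects of earlier actions. A policy that relies on them fits the data and then fails in closed loop. This is known as *causal confusion* [1] or the copycat problem [2].

The usual example, from [1], is a dashboard brake light. Suppose the light also tints the windshield, and the camera's exposure takes several seconds to recover from it. There is now no patch of pixels to cover, and the nuisance has a memory. We can place the car in any state we like, but the light is off when we do. The frames whose state we know therefore contain none of the nuisance we wish to remove.

De Haan et al. [1] search for a mask over disentangled features using rewards or expert queries. Pfrommer, Bai, Lee and Sojoudi [3] replace both by interventions on the initial state. Their guarantees are asymptotic and still assume a disentangled encoder, and they leave the treatment of incomplete disentanglement open. The assumption is substantial, because unsupervised disentanglement is impossible in general [4].

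A related literature learns latent states under distractors. The guarantees of [5]–[7] concern finite latent spaces and *exogenous* distractors, which actions do not affect. A brake light is the opposite case, and an inverse dynamics objective favors keeping it. The factorization in [8] separates controllable features using rewards. Recent work [9] proves identifiability for predictive self-supervised learning under observation nuisance. We know of no reward-free guarantee for an entangled nuisance that has memory and is driven by the agent. Confounders that the imitator cannot see [10] are a separate problem, which we do not treat.

This work shows that the answer depends on whether the plant or the nuisance has the longer memory. Section III gives the method, Section IV the guarantees and their converse, and Section V two examples.

## II. NOTATION AND BACKGROUND

The state space $\mathcal S$ is a compact, connected, smooth submanifold of a Euclidean space, of dimension $d\ge1$. It may have a boundary, and it is *closed* if it has none. The action space $\mathcal A$ is a closed Euclidean ball. A *word* $w$ is a finite sequence of actions, of length $|w|$, and $uw$ is $u$ followed by $w$. We write $[n]=\{1,\dots,n\}$.

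### A. Plants and their retention rate

A *plant* is a smooth map $f:\mathcal S\times\mathcal A\to\mathcal S$ such that each $f_a=f(\cdot,a)$ is injective with injective derivative. Sampling a smooth controlled differential equation on a forward-invariant region gives a plant. Let $f_w(s)$ be the state reached from $s$ under $w$. For a tangent vector $v$ at $s$, define

$$
\Lambda_f(s,v)=\limsup_{k\to\infty}\ \max_{|w|=k}\|Df_w(s)v\|^{1/k},
\qquad
\Lambda(f)=\inf_{s,\ v\neq0}\Lambda_f(s,v).
$$

We call $\Lambda(f)$ the *retention rate*. It is the rate at which the most perishable perturbation survives when the actions are chosen to preserve it. It is a relative of the joint spectral radius [11].

A plant is *linear* if $\mathcal S\subset\mathbb R^d$ and $f(s,a)=As+Ba$. It is *controllable* if $\mathcal S$ is closed and there is an $m_0$ with the following property. For all $s,s'$, some $w\in(\operatorname{int}\mathcal A)^{m_0}$ has $f_w(s)=s'$ and $\partial_wf_w(s)$ surjective.

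### B. Environments and interventions

Images lie in a space $\mathcal I$ with a pseudometric $d_{\mathcal I}$. An *environment* consists of a stationary random sequence $\Xi=(\Xi_1,\Xi_2,\dots)$ and measurable maps

$$
S(s,w,\xi)\in\mathcal S,\qquad I(s,w,\xi)\in\mathcal I,\qquad S(s,\varnothing,\xi)=s.
$$

An episode has states $S_t=S(S_1,A_{1:t-1},\Xi)$ and images $I_t=I(S_1,A_{1:t-1},\Xi)$. The unobserved sequence $\Xi$ is redrawn for each episode. It can contain a constant hidden seed, a background video and sensor noise. We write $\xi^{+j}$ for $\xi$ with its first $j$ entries removed.

In a *natural* episode, $S_1$ is unobserved and may depend arbitrarily on $\Xi$. In an *intervened* episode, as in [3], $S_1$ is drawn uniformly, independently of $\Xi$, and is recorded. No later state is ever observed.

The expert plays $A_t=\pi^*(S_t)$ for an $L$-Lipschitz map $\pi^*$. It can demonstrate from the start of an episode, but it cannot be queried along the learner's trajectory.

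## III. PROBLEM STATEMENT AND METHOD

> *When do initial state interventions allow us to remove a nuisance that is entangled with the state and driven by the agent's own actions?*

Our contributions are the following.

1. We give a reward-free method with a finite-sample, closed-loop guarantee whenever the plant outlasts the nuisance.
2. We prove that the threshold and the error exponent are sharp for every linear or controllable plant with $\Lambda(f)<1$.
3. We prove that generic controllable plants outlast every fading nuisance.

### A. Assumptions

**Assumption 1 (fading nuisance).** There are $L\ge1$, $\lambda\in(0,1)$ and $b\ge0$ such that, for all $s,s',u,w,\xi$,

$$
d_{\mathcal I}\big(I(s,uw,\xi),\,I(s',w,\xi^{+|u|})\big)
\le L\lambda^{|w|}+b+L^{|w|+1}\|S(s,u,\xi)-s'\|. \tag{1}
$$

Thus a running episode and a fresh episode in the same state come to look alike, up to a floor $b$, when they receive the same inputs. This is a fading memory condition in the spirit of [12]. For instance, let

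$$
S_{t+1}=F(S_t,A_t,\Xi_t),\quad N_{t+1}=H(N_t,S_t,A_t,\Xi_t),\quad I_t=G(S_t,N_t,\Xi_t).
$$

Suppose these maps are uniformly Lipschitz in $(S,N)$, the nuisance $N_t$ is bounded, and $H$ is a $\lambda$-contraction in $N$. Iterating the Lipschitz bounds gives (1) with $b=0$. The nuisance may have any dimension, and $N_1$ may be any function of $(S_1,\Xi)$. A positive $b$ also permits a small effect that never fades, such as the leakage of an imperfect mask.

**Assumption 2 (candidates).** The learner has a finite set $\mathcal H$ of pairs $(\phi,g)$. Each encoder $\phi:\mathcal I\to\mathcal S$ is $L$-Lipschitz. Each model $g$ lies in a fixed $C^1$-compact family $\mathcal G$ of plants, all of which satisfy $\Lambda(g)>\mu$ for a given $\mu>0$.

This assumption restricts only the learner's own models. No model of the nuisance or of the rendering is needed.

**Assumption 3 (approximate realizability).** Some $(\phi^*,f)\in\mathcal H$ satisfies, in every episode and for every $t$,

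$$
\|\phi^*(I_2)-f(S_1,A_1)\|\le\eta,\qquad
\|\phi^*(I_{t+1})-f(\phi^*(I_t),A_t)\|\le\eta .
$$

This holds when $\phi^*$ decodes the state and $f$ predicts it, each up to a small multiple of $\eta$. An infinite class may be replaced by a uniform $\eta$-net, at the cost of a constant factor in $\eta$.

### B. Derivation

Fix $k\ge1$, and let $m$ be the constant of Lemma 6, which depends only on $\mathcal G$ and $\mu$. A *probe* is a word of $k+m$ independent uniform actions. A sequence $Z_j$ *passes* along a probe if $\|Z_{j+1}-g(Z_j,A_j)\|\le\eta$ at each of its steps. We test a candidate $(\phi,g)$ in two ways.

- **Anchor test.** Apply a probe at the start of an intervened episode. Use $Z_1=S_1$ and $Z_j=\phi(I_j)$ for $j\ge2$.
- **Rollout test at time $t$.** Run a given policy for $t-1$ steps of a natural episode, then apply a probe. Use $Z_j=\phi(I_j)$ for $j\ge t$.

Both are latent self-prediction tests [13]. Neither compares an image with a label for its state.

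To see why they suffice, suppose $\phi(I_t)\ne S_t$. Imagine a twin episode that starts at $S_t$ and receives the same probe. If both tests pass, the two encoded sequences are approximate orbits of $g$ from different points. Some probes keep such orbits apart at rate $\mu$. But by (1), the images of the two episodes approach each other at rate $\lambda$, and so do their encodings. For $\lambda<\mu$ these conclusions conflict.

*Remark 1.* The twin appears only in the analysis. The learner cannot reset to the unknown $S_t$ or reproduce $\Xi$. The intervention makes $S_1$ independent of $\Xi$ with full support, and this lets the anchor test control the twin.

### C. Imitation Learning Workflow

For $V\subset\mathcal H$, define a consensus encoder $\phi_V$ as follows. Among the points $\phi(I)$ with $(\phi,g)\in V$, choose the center of the smallest ball containing more than half of them. Ties are broken by index.

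Fix a horizon $T$ and $p,\delta\in(0,1)$. With $C$ and $\varepsilon_k$ from Proposition 1 below, put

$$
\gamma=\frac p{4T},\qquad R=1+\frac{\log|\mathcal H|}{\gamma},\qquad
n=\Big\lceil \frac{C^k}{\gamma}\log\frac{2R|\mathcal H|}{\delta}\Big\rceil .
$$

**Algorithm 1.**

1. Record the expert's first action in $O\big((1+\varepsilon_k^{-d})\log((2+\varepsilon_k^{-1})/\delta)\big)$ intervened episodes. Let $\hat\pi:\mathcal S\to\mathcal A$ be the nearest-neighbor rule. Set $V=\mathcal H$.
2. Collect $n$ anchor episodes. For each $t\in[T]$, collect $n$ rollout episodes using the policy $\hat\pi\circ\phi_V$.
3. If fewer than $\gamma|V|$ members of $V$ fail a test on these episodes, return $\hat\pi\circ\phi_V$. Otherwise delete those that failed and repeat step 2.

The loop combines halving [14] with on-policy data collection as in DAgger [15]. The two tests take the place of the expert's labels.

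## IV. THEORETICAL GUARANTEES

Proposition 1 shows that a candidate which passes the tests decodes the true state, and Theorem 2 gives the closed-loop consequence. Theorem 3 is the converse, and Corollary 4 states the resulting threshold. Theorem 5 shows on which side of it a typical plant lies. All proofs are in the appendix.

**Proposition 1.** *Under Assumptions 1 and 2 there are $C,c_0>0$, depending only on $\mathcal G,\mu,L,\lambda$, with the following property. Let $\eta\ge0$, $k\ge1$ and $\lambda^k+b\le c_0$, and set*

$$
\varepsilon_k=C\big[\eta+(\eta+b+\lambda^k)\mu^{-k}\big].
$$

*Fix any candidate, policy and time $t$. Let $\zeta_0$ and $\zeta_t$ be the probabilities of failing the anchor test and the rollout test. Then*

$$
P\big(\|\phi(I_t)-S_t\|>\varepsilon_k\big)\le C^k(\zeta_0+\zeta_t).
$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $k$ as in Proposition 1. Algorithm 1 uses at most*

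$$
(T+1)nR=\widetilde O\big(C^kT^3p^{-2}\log^2(2|\mathcal H|)\big)
$$

*episodes besides the one-step demonstrations. With probability at least $1-\delta$, the policy it returns satisfies, in closed loop,*

$$
P\Big(\|\phi_V(I_t)-S_t\|\le3\varepsilon_k\ \text{ and }\ \|A_t-\pi^*(S_t)\|\le4L\varepsilon_k\ \text{ for all }t\le T\Big)\ge1-p .
$$

*In particular:*

*(a) If $\lambda<\mu\le1$ and $\sigma=\eta+b>0$ is small, a choice $k=O(\log(1/\sigma))$ gives $\varepsilon_k=O\big(\sigma^{1-\log\mu/\log\lambda}\big)$.*

*(b) If $\mu>1$, $b\le c_0/2$ and $\eta>0$ is small, a choice $k=O(\log(1/\eta))$ gives $\varepsilon_k=O(\eta)$.*

In both cases the number of episodes is polynomial in the inverse accuracy. The dimensions of the image and the nuisance do not appear in the bound. If $\eta=b=0$, the assumptions also hold for every $\eta>0$, so any accuracy is attainable. In (b) the error does not depend on $b$: a permanent leak below a fixed size is removed as well.

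**Theorem 3.** *Let $f$ be linear or controllable, let $\Lambda(f)<\mu<1$, and let $\pi^*$ be any continuous expert. There are $L,c>0$ such that, for every $\lambda\in(0,1)$ and $b\in[0,1]$, there are two environments with the following properties.*

1. *Both are noiseless, satisfy Assumption 1, and have exact $1$-Lipschitz decoders. The first follows $f$ and the second follows a plant $\tilde f$.*
2. *They give identical images for every initial state and every word, and identical expert demonstrations.*
3. *On a nonempty open set of $(S_1,A_1)$, their states $S_2$ differ by at least*

$$
c\quad\text{if }\lambda\ge\mu,\qquad\qquad c\,b^{\,1-\log\mu/\log\lambda}\quad\text{if }\lambda<\mu .
$$

*Proof sketch (informal).* One tangent vector that decays under all words is carried by controllability to a smooth invariant family of such vectors. This family is tangent to a foliation. We run a second plant that slips along the leaves when a certain non-expert action is taken, and we display both states. Either one can be regarded as the true state, with the other as a fading nuisance. ∎

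No learner can tell these environments apart, even with unlimited demonstrations, rollouts and adaptively chosen initial states.

Say that $f$ *can be unmasked at rate $\lambda$* if the following holds. Take two environments on the same image space that satisfy (1) with $b=0$ and generate the same data. If the first has $S_{t+1}=f(S_t,A_t)$ and $S_t=\phi^*(I_t)$ for a Lipschitz $\phi^*$, then $S_t=\phi^*(I_t)$ almost surely in the second. Nothing is assumed about the plant of the second environment.

**Corollary 4.** *Every plant can be unmasked at every rate $\lambda<\Lambda(f)$. A linear or controllable plant cannot be unmasked at any rate $\lambda>\Lambda(f)$.*

The error exponent is also sharp. When $\lambda<\Lambda(f)<1$, Theorem 2(a) applies with any $\mu$ just below $\Lambda(f)$, and Theorem 3 with any $\mu$ just above it. For small $b$, both plants in Theorem 3 lie in a single family $\mathcal G$ admissible for Theorem 2, by their construction and Lemma 7. For linear or controllable plants, we obtain the following table, where $\sigma=\eta+b$.

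| Regime | Error in the recovered state |
|---|---|
| $\Lambda(f)<\lambda$ | bounded away from zero in the worst case, even if $\sigma=0$ |
| $\lambda<\Lambda(f)<1$ | $\sigma^{\,1-\log\Lambda(f)/\log\lambda\,\pm\,o(1)}$ in the worst case |
| $\Lambda(f)>1$ | $O(\eta)$, for every $\lambda<1$ and all small $b$ |

It may seem that the nuisance must fade faster than the fastest mode of the plant. For generic nonlinear plants, no such condition is needed.

**Theorem 5.** *On a closed state space, the controllable plants form an open set in the $C^\infty$ topology. Those with $\Lambda(f)>1$ are open and dense in it.*

## V. EXAMPLES

### A. Linear plants

Here $Df_w=A^{|w|}$, so $\Lambda(f)$ is the smallest modulus of an eigenvalue of $A$. Actions cannot move a perturbation out of the corresponding eigenspace. By Corollary 4, a nuisance slower than this single mode can defeat every method.

### B. Damped pendulum

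Let $\theta=0$ be the upright position, and consider

$$
\omega'=\nu\omega+h(\sin\theta+a),\qquad \theta'=\theta+h\omega',\qquad |a|\le2,
$$

with $0<\nu<1$ and $h>0$. This is a plant on the cylinder $|\omega|\le3h/(1-\nu)$. Every linearization has determinant $\nu$, and hence an eigenvalue of modulus at most $\sqrt\nu$. Nevertheless $\Lambda(f)>1$, so Theorem 2(b) applies.

First, every state can be steered to $(0,0)$. Put $a=u-\sin\theta$ with $|u|\le1$. Then $\theta+h\nu\omega/(1-\nu)$ changes by $h^2u/(1-\nu)$ per step, so it can be driven to zero. With $u=0$ the state then converges to $(0,0)$, and two small inputs finish the transfer.

Next, perturbations $z_j$ of the angle obey

$$
z_{j+1}=(1+\nu+h^2\cos\theta_j)z_j-\nu z_{j-1}.
$$

At $\theta=0$ the characteristic roots satisfy $0<r_-<1<r_+$. A perturbation off the stable line grows at rate $r_+$ while we hold the pendulum upright. If it lies on the stable line, steer through the angles $0,0,\tau,0,0$ for a small $\tau\neq0$. The ratio $z_{j+1}/z_j$ at the excursion becomes $r_-+h^2(\cos\tau-1)\ne r_-$, so the perturbation leaves that line. Hence $\Lambda(f)\ge r_+>1$.

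### C. Discussion

The results have several limitations. Process disturbances enter through $\eta$, so the theory concerns nearly deterministic plants whose state is visible in the image. The degree of the sample complexity polynomial depends on $d$ and on the constants of the problem. Unlike the method of [3], Algorithm 1 executes the learned policy during training, and we do not claim it is computationally efficient. The converse is proved only for linear plants and for controllable plants on closed manifolds. The case $\lambda=\Lambda(f)$ is left open.

## VI. CONCLUSION

Initial state interventions can replace disentanglement when the plant can be made to remember its state for longer than the nuisance remembers its past. For linear and controllable plants this condition is also necessary, apart from the boundary case. It is restrictive for linear plants, while generic controllable plants meet it for every fading nuisance.

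## APPENDIX: PROOFS FOR SECTION IV

Three classical ideas are adapted below. The passage from growing tangent vectors to separating orbits appears, for a single map, in [16]. The foliation in Lemma 8 is a controlled analogue of a strong stable foliation [17]. The use of irreducibility to aim a vector at an expanding direction comes from joint spectral radius theory [11].

### A. Auxiliary lemmas

**Lemma 6.** *There are $m\in\mathbb N$ and $q,\rho\in(0,1]$ with the following property. For every $g\in\mathcal G$ and $x,y\in\mathcal S$, there is an $\ell\in[m]$ such that a uniform word $w$ of length $\ell$ satisfies*

$$
\|g_w(x)-g_w(y)\|\ge2\mu^\ell\min(\|x-y\|,\rho) \tag{2}
$$

*with probability at least $q$.*

*Proof.* Suppose $g^{(n)}\to g$ in $C^1$, that $x_n\ne y_n$ both tend to $s$, and that $(y_n-x_n)/\|y_n-x_n\|\to v$. Then $v$ is a unit tangent vector at $s$. The mean value theorem in a convex chart gives

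$$
\frac{g^{(n)}_w(y_n)-g^{(n)}_w(x_n)}{\|y_n-x_n\|}\longrightarrow Dg_w(s)v, \tag{3}
$$

uniformly over words of any fixed length.

We claim that some $m,q,\rho_0$ give the bound $2\mu^\ell\|x-y\|$ whenever $\|x-y\|\le\rho_0$. Otherwise, choose a counterexample for $m=n$ and $q=\rho_0=1/n$, for each $n$, and pass to a subsequence as above. Since $\Lambda_g(s,v)>\mu$, some nonempty word has $\|Dg_w(s)v\|>3\mu^{|w|}$. This inequality holds on an open set of words of that length, which has positive probability. By (3), the $n$th choice is not a counterexample for large $n$. This proves the claim.

There is also a $\kappa>0$ with $\|g_a(x)-g_a(y)\|\ge\kappa\|x-y\|$ for all $g,a,x,y$. Otherwise a convergent subsequence would contradict the injectivity of some $g_a$ or, by (3), of its derivative. Pairs farther apart than $\rho_0$ therefore remain at least $\kappa\rho_0$ apart after any one action. Take $\ell=1$ for such pairs, and set $\rho=\min(1,\rho_0,\kappa\rho_0/(2\mu))$. ∎

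**Lemma 7.** *For each $\mu>0$, the condition $\Lambda(f)>\mu$ is $C^1$-open.*

*Proof.* Choose $\mu'\in(\mu,\Lambda(f))$. Every unit tangent vector has a nonempty word with $\|Df_w(s)v\|>\mu'^{|w|}$. By compactness, finitely many words suffice, and they also work for all plants near $f$. Concatenating them shows that these plants have retention rate at least $\mu'$. ∎

**Lemma 8.** *Let $f$ be linear or controllable, and let $\Lambda(f)<\mu_0<1$. There are a constant $M$ and a smooth involutive subbundle $E\subset T\mathcal S$ of positive rank such that*

$$
Df_a(s)E(s)=E(f_a(s)),\qquad \|Df_w(s)v\|\le M\mu_0^{|w|}\|v\|\quad\text{for }v\in E(s). \tag{4}
$$

*Proof.* For a linear plant, take the real invariant subspace belonging to the eigenvalues of smallest modulus. For a controllable plant, define

$$
E(s)=\Big\{v\in T_s\mathcal S:\ \sup_w\mu_0^{-|w|}\|Df_w(s)v\|<\infty\Big\}.
$$

This is a subspace, and it is nonzero for some $s$. The injective map $Df_w(s)$ sends $E(s)$ into $E(f_w(s))$. Since any state can be steered to any other, the dimension is constant and these inclusions are equalities.

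*Smoothness.* Fix $s_0$. Near any state, the implicit function theorem gives a smooth map $s\mapsto w(s)$, with $|w(s)|=m_0$ and $f_{w(s)}(s_0)=s$. Then $E(s)=Df_{w(s)}(s_0)E(s_0)$ is smooth in $s$.

*Uniformity.* The bound in (4) holds at $s_0$, as one sees on a basis. Any $v\in E(s)$ equals $Df_u(s_0)v_0$ with $|u|=m_0$, $v_0\in E(s_0)$ and $\|v_0\|=O(\|v\|)$. Applying the bound at $s_0$ to the word $uw$ gives (4).

*Involutivity.* Let $X,Y$ be sections of $E$. The component of $[X,Y](s)$ orthogonal to $E(s)$ is a bilinear function of $X(s)$ and $Y(s)$. By compactness it is $O(\|X(s)\|\|Y(s)\|)$, uniformly in $s$.

Fix a word $w$ and put $z_j=Df_{w_{1:j}}(s)[X,Y](s)$. Write $z_j=e_j+n_j$ with $e_j\in E$ and $n_j\perp E$. Each $f_a$ is a diffeomorphism of the closed connected manifold $\mathcal S$, so it preserves both $E$ and brackets. Hence (4) gives $\|n_j\|=O(\mu_0^{2j})$. Moreover,

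$$
e_{j+1}-Df_{w_{j+1}}e_j=Df_{w_{j+1}}n_j-n_{j+1}.
$$

The left side lies in $E$, and the right side has norm $O(\mu_0^{2j})$. Using (4) again,

$$
\|z_k\|=O\Big(\mu_0^k+\sum_{j<k}\mu_0^{k-j-1}\mu_0^{2j}\Big)=O(\mu_0^k)
$$

uniformly in $w$. Thus $[X,Y](s)\in E(s)$. ∎

### B. Proof of Proposition 1

Let $D_0=\operatorname{diam}\mathcal S$. We may assume $\rho\le D_0$ and $L\ge\mu$. The plants in $\mathcal G$ share a Lipschitz constant. So there is a constant $B_0$ such that, over at most $m$ steps, a passing sequence stays within $B_0\eta$ of the exact orbit with the same starting point. There is also a $c_1>0$ such that every ball of radius $r\le1$ in $\mathcal S$ has uniform measure at least $c_1r^d$. Set

$$
r=\lambda^kL^{-(k+m)},\qquad c_0=\rho/(3L^2).
$$

*Step 1: the twin.* In a rollout test, let $u=A_{1:t-1}$ and let $w$ be the probe. Draw $S'$ uniformly from the ball of radius $r$ about $S_t$, independently of $w$. Put $x_0=\phi(I_t)$ and $y_0=S'$. For $j\ge1$, put

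$$
x_j=\phi\big(I(S_1,uw_{1:j},\Xi)\big),\qquad
y_j=\phi\big(I(S',w_{1:j},\Xi^{+(t-1)})\big).
$$

The sequence $x$ fails with probability $\zeta_t$. Given $\Xi$, the density of $S'$ with respect to the uniform law is at most $(c_1r^d)^{-1}$. By stationarity, $\Xi^{+(t-1)}$ has the law of $\Xi$. Hence $y$ fails with probability at most $\zeta_0/(c_1r^d)$. By (1),

$$
\|x_j-y_j\|\le L(L\lambda^k+b+\lambda^k)\le2L^2(\lambda^k+b)\qquad(k\le j<k+m). \tag{5}
$$

*Step 2: a separating event.* Condition on $(S_1,u,\Xi,S')$. Then $x_j$ and $y_j$ are functions of $w_{1:j}$. Set $t_0=0$. Given $t_i<k$, let $\ell_i$ be the least length supplied by Lemma 6 for $(x_{t_i},y_{t_i})$, and set $t_{i+1}=t_i+\ell_i$. Stop at the first $t_i\ge k$ and call it $\tau$, so that $k\le\tau<k+m$.

Let $\mathcal E$ be the event that every block of actions satisfies (2). There are at most $k$ blocks, and each succeeds with conditional probability at least $q$. So $\mathcal E$ has conditional probability at least $q^k$.

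*Step 3: a decoding error forces a failure on $\mathcal E$.* Suppose $\|x_0-S_t\|>\varepsilon_k$. For $C\ge2$ we have $r\le\lambda^k\mu^{-k}\le\varepsilon_k/2$. Therefore

$$
e:=\min(\|x_0-y_0\|,\rho)\ge\frac{\rho\,\varepsilon_k}{2D_0}.
$$

Let $z(j)=\min(e\mu^j,\rho)$. Whether $\mu\le1$ or $\mu>1$, we have $\mu^\ell z(j)\ge z(j+\ell)$. For $C$ large enough, the definitions of $\varepsilon_k$ and $c_0$ give

$$
z(j)\ge2B_0\eta\quad(0\le j\le k+m),\qquad
z(j)>2L^2(\lambda^k+b)\quad(k\le j\le k+m). \tag{6}
$$

Suppose that $\mathcal E$ occurs and both sequences pass. We show by induction that $\|x_{t_i}-y_{t_i}\|\ge z(t_i)$. This holds for $i=0$. If it holds for $i$, then (2) and (6) give

$$
\|x_{t_{i+1}}-y_{t_{i+1}}\|\ge2\mu^{\ell_i}z(t_i)-2B_0\eta\ge2z(t_{i+1})-2B_0\eta\ge z(t_{i+1}).
$$

At time $\tau$ this contradicts (5) and (6). So at least one sequence fails, and

$$
q^k\,P\big(\|\phi(I_t)-S_t\|>\varepsilon_k\big)\le\zeta_t+\frac{\zeta_0}{c_1r^d}.
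$$

Substituting the value of $r$ and enlarging $C$ completes the proof. ∎

### C. Proof of Theorem 2

The pair $(\phi^*,f)$ is never deleted. Every round except the last deletes at least a fraction $\gamma$ of $V$. Hence there are at most $R$ rounds, of $(T+1)n$ episodes each.

Say that a candidate *errs* at time $t$ if $\|\phi(I_t)-S_t\|>\varepsilon_k$. Suppose fewer than half of $V$ err. Then the ball defining $\phi_V(I_t)$ has radius at most $2\varepsilon_k$, and it contains the value of a candidate that does not err. So $\|\phi_V(I_t)-S_t\|\le3\varepsilon_k$.

Call the current policy *bad* if, with probability greater than $p$, this bound fails at some $t\le T$. For a bad policy, there is a $t$ at which at least half of $V$ err with probability greater than $p/T$. The average error probability over $V$ at that time then exceeds $2\gamma$. Consequently, more than $\gamma|V|$ candidates have error probability above $\gamma$.

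By Proposition 1, each of these has $\zeta_0+\zeta_t>\gamma C^{-k}$. Its probability of passing all tests of the round is at most $\exp(-n\gamma C^{-k})\le\delta/(2R|\mathcal H|)$. A union bound over candidates and rounds shows that a bad policy is returned with probability at most $\delta/2$.

Cover $\mathcal S$ by $O(1+\varepsilon_k^{-d})$ balls of radius $\varepsilon_k/2$. With probability at least $1-\delta/2$, each contains a demonstrated initial state. In that case $\|\hat\pi-\pi^*\|_\infty\le L\varepsilon_k$, and a decoding error of at most $3\varepsilon_k$ gives an action error of at most $4L\varepsilon_k$.

For (a), take $k=\lceil\log\sigma/\log\lambda\rceil$. Then $\lambda^k\le\sigma$ and $\mu^{-k}\le\mu^{-1}\sigma^{-\log\mu/\log\lambda}$. For (b), take the least $k\ge1$ with $\lambda^k\le c_0/2$ and $\mu^{-k}\le\eta$. ∎

### D. Proof of Theorem 3

Choose $\Lambda(f)<\mu_0<\mu_1<\mu$, and take $E$ from Lemma 8. On $E$, define

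$$
|v|=\sum_{j\ge0}\mu_1^{-j}\max_{|w|=j}\|Df_w(s)v\|.
$$

By (4), the series converges uniformly on unit vectors. It defines a continuous norm with $\|v\|\le|v|=O(\|v\|)$ and $|Df_av|\le\mu_1|v|$.

*The second plant.* Pick an interior state $s_0$ and an interior action $a_0\ne\pi^*(s_0)$. Take a small interior neighborhood $U$ of $s_0$ and a smooth $\chi:\mathcal A\to[0,1]$ with $\chi(a_0)=1$ and $\chi=0$ on $\pi^*(U)$. Let $X$ be a smooth section of $E$, supported in $U$, with $X(s_0)\ne0$. Let $\psi_a$ be the flow of $X$ for time $\epsilon\chi(a)$, and put

$$
\tilde f_a=f_a\circ\psi_a .
$$

This is a plant, and it depends smoothly on $\epsilon$. Since $E$ is involutive, $\psi_a$ preserves $E$. By uniform continuity, there is an $\epsilon_0>0$ such that $|D\psi_av|\le(\mu/\mu_1)|v|$ on $E$ whenever $\epsilon\le\epsilon_0$.

Let $D(x,y)$ be the infimum of the $|\cdot|$-lengths of paths from $x$ to $y$ that are tangent to $E$. It dominates $\|x-y\|$, and both $f_a$ and $\tilde f_a$ contract it by the factor $\mu$. Since $D(y,\psi_a(y))=O(\epsilon)$, we have

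$$
D\big(f_a(x),\tilde f_a(y)\big)\le\mu D(x,y)+O(\epsilon).
$$

It follows that $D(f_u(s),\tilde f_u(s))\le C_1\epsilon$ for all $s$ and $u$, with $C_1$ independent of $\epsilon$.

*The environments.* Both use the image

$$
I(s,w)=\big(f_w(s),\tilde f_w(s)\big)\in\mathcal S\times\mathcal S,
$$

with the maximum metric, and both have a uniform natural initial state. The state is the first component in one environment and the second component in the other. Since $\tilde f(s,\pi^*(s))=f(s,\pi^*(s))$ for all $s$, the demonstrations agree. This proves property 2.

Let $x=f_u(s)$ and $y=\tilde f_u(s)$. The image $I(s,uw)=(f_w(x),\tilde f_w(y))$ differs from $I(x,w)$ only in its second component, and from $I(y,w)$ only in its first. Each difference is at most $\mu^{|w|}D(x,y)\le C_1\epsilon\mu^{|w|}$. Take $L\ge1$ to be a common Lipschitz constant of the plants for $\epsilon\le\epsilon_0$. Then (1) holds in both environments provided that

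$$
C_1\epsilon\mu^j\le\lambda^j+b\qquad\text{for all }j\ge0. \tag{7}
$$

Put $\epsilon_1=\min(\epsilon_0,1/C_1)$. If $\lambda\ge\mu$, then $\epsilon=\epsilon_1$ satisfies (7). If $\lambda<\mu$ and $b>0$, let $j_*=\log b/\log\lambda$ and take

$$
\epsilon=\epsilon_1(\lambda/\mu)^{j_*}=\epsilon_1b^{\,1-\log\mu/\log\lambda}.
$$

The left side of (7) is then at most $\lambda^j$ for $j\le j_*$, and at most $b$ for $j\ge j_*$. If $\lambda<\mu$ and $b=0$, take $\epsilon=0$. This proves property 1.

Finally, $Df_{a_0}(s_0)X(s_0)\ne0$. If $\epsilon_0$ is small enough, then $\|\tilde f_a(s)-f_a(s)\|\ge c'\epsilon$ on a fixed neighborhood of $(s_0,a_0)$, for some $c'>0$. This proves property 3. ∎

### E. Proof of Corollary 4

Let $\lambda<\mu<\Lambda(f)$. The pair $(\phi^*,f)$ passes both tests with $\eta=0$ in the first environment. The tests depend only on the data, so it also passes them almost surely in the second. Apply Proposition 1 there, with $\mathcal G=\{f\}$. It gives $\|\phi^*(I_t)-S_t\|\le C(\lambda/\mu)^k$ almost surely for all large $k$, and we let $k\to\infty$. For $\lambda>\Lambda(f)$, apply Theorem 3 with $\mu=\lambda$ and $b=0$. ∎

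### F. Proof of Theorem 5

Controllability is open by the implicit function theorem and the compactness of $\mathcal S\times\mathcal S$. The condition $\Lambda(f)>1$ is open by Lemma 7. It remains to prove density.

*Step 1: two loops.* Fix $s_0$ and distinct actions $a,a'$. Choose words $u,u'$ that begin with $a,a'$ respectively and return to $s_0$ for the first time at their last step. Let $M,M'$ be their Jacobians at $s_0$.

Take vector fields $Y,Y'$ that vanish at $s_0$, have derivatives $P,Q$ there, and are supported away from all other states on the two loops. Take smooth functions $\chi,\chi'$ on $\mathcal A$ whose values are $(1,0)$ at $a$ and $(0,1)$ at $a'$. For each action $\alpha$, precompose $f_\alpha$ with the time-one flow of $\chi(\alpha)Y+\chi'(\alpha)Y'$. Both loops persist, and their Jacobians become $Me^P$ and $M'e^Q$. The perturbation can be made arbitrarily $C^\infty$-small by taking $P,Q$ small.

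Pairs of matrices that generate the full matrix algebra form a nonempty Zariski open set, so they are open and dense. Matrices with no eigenvalue on the unit circle are also open and dense. After an arbitrarily small perturbation, we may therefore assume that $M,M'$ generate the full algebra and that $M$ has no eigenvalue of modulus one.

*Step 2: the norms $\|Df_w(s)\|$ are unbounded.* This is clear if $M$ has an eigenvalue outside the unit circle. Otherwise $s_0$ is an attracting fixed point of the diffeomorphism $F=f_u$. Suppose the iterates of $F$ were uniformly Lipschitz. Take $x\ne s_0$ in the basin of $s_0$, and choose $n_i$ such that $F^{-n_i}(x)$ converges and $n_{i+1}-n_i\to\infty$. Applying $F^{n_{i+1}}$ to two consecutive terms gives

$$
\|F^{n_{i+1}-n_i}(x)-x\|\to0 .
$$

This contradicts $F^j(x)\to s_0$.

*Step 3: every vector can be doubled.* Choose finitely many concatenations of $u$ and $u'$ whose Jacobians $M_1,\dots,M_J$ span the matrix algebra. There is a $c>0$ such that

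$$
\max_{j\le J}\|ZM_jv\|\ge c\|Z\|\|v\| \tag{8}
$$

for every linear map $Z$ on $T_{s_0}\mathcal S$ and every $v$. Indeed, the rank-one map of norm one that sends $v/\|v\|$ to a top right singular vector of $Z$ is a combination of the $M_j$ with uniformly bounded coefficients.

Let $\kappa>0$ be a lower bound on the singular values of all $Df_a(s)$. By Step 2, choose $s_*,w_*$ with $c\kappa^{2m_0}\|Df_{w_*}(s_*)\|\ge2$. Let $Z$ be the Jacobian of a word that steers $s_0$ to $s_*$ in $m_0$ steps and then plays $w_*$. Then $\|Z\|\ge\kappa^{m_0}\|Df_{w_*}(s_*)\|$.

Given any $(s,v)$, steer to $s_0$ in $m_0$ steps, follow the best loop in (8), and then play the word defining $Z$. This at least doubles $\|v\|$ within $K$ steps, where $K$ does not depend on $(s,v)$. Repeating the procedure gives $\Lambda(f)\ge2^{1/K}>1$. ∎
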